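\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}

\title{\bf Sharp Limits on the Control Input Delay Tolerated by Discrete-time Markov Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long an input delay a Markov jump linear system (MJLS) can tolerate when the actuators and the causal controller may be chosen freely. The mode chain is irreducible and aperiodic, with at least two modes. The plant has order $n$, its open-loop second moment grows at an exponential rate of at least $\alpha>0$, and this rate exceeds that of the squared mean by at least $\beta>0$. When $\alpha$ and $\beta$ are at most the reciprocal of the uniform mixing time, mean square stabilization is impossible for delays beyond an absolute constant times
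$[n\ln(e+\alpha/\beta)+\ln(e+\beta/\alpha)]/(\alpha+\beta)$.
Plants with independent modes attain this bound up to an absolute constant. For each fixed chain, order and $\alpha$, the largest tolerable delay is $(2n-1)\alpha^{-1}\ln(1/\beta)+O(1)$ as $\beta\to0$. For each fixed chain, order and sufficiently small $\beta$, it is $(1+o(1))\beta^{-1}\ln(1/\alpha)$ as $\alpha\to0$.

\bigskip
\noindent\textbf{Keywords:} Markov jump linear system, input delay, mean square stabilization, delay margin, fundamental limitation.
\end{abstract}

\section{Introduction}

MJLSs describe plants whose dynamics switch at random, and their delay-free control theory is well developed \cite{CFM}. An input delay affects them very differently from deterministic plants. A stabilizable deterministic plant can be stabilized under any known delay by prediction \cite{MO}. In an MJLS, the jumps that occur while the input is in transit make part of the state unpredictable, and a long delay may defeat every controller.

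For independent multiplicative noise, Zhang, Li, Xu and Fu \cite{ZLXF} characterized stabilizability at a given delay by Riccati-type equations. Han, Li and Zhang carried this approach to MJLSs. They solved the finite horizon problem in \cite{HLZ18}, and in \cite{HLZ} they derived coupled algebraic Riccati equations (CAREs) and the optimal controller for the infinite horizon. Markovian packet losses were treated in \cite{LHZ}. These equations concern one plant and one delay at a time. They do not show which delays are within reach, or how much a better actuator could extend that range.

Explicit limits are known for more special models. In \cite{TLZ}, the maximum allowable delay was found for scalar plants with independent packet dropouts. In \cite{LLS}, stabilizability of a time-invariant plant over a stochastic input channel was related to its unstable poles, zeros and delays. In both works the randomness enters through the input. For state-multiplicative noise, \cite{GFS} gave sufficient conditions for predictor feedback and observed that it cannot handle arbitrarily long delays. We know of no earlier sharp bound that covers jumping state matrices of arbitrary order, all input matrices and all controllers, even for independent modes.

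Two open-loop quantities are visible in the CAREs of \cite{HLZ}. The cost matrices propagate second moments, while the gains contain expected products of the state matrices, which propagate means. This suggests two questions: 1) Do the growth rates of these two quantities limit the tolerable delay? 2) If so, how much can be gained from a high order, many modes or many inputs?

We answer both for irreducible aperiodic chains. Let $\alpha$ be the growth exponent of the second moment and $\beta$ its excess over the exponent of the squared mean. For $\alpha,\beta>0$ up to the reciprocal mixing time, Theorem 1 gives the worst-case order of the largest tolerable delay. It is linear in the order $n$ of the plant and contains neither the number of modes nor the number of inputs. Theorems 2 and 3 give the exact leading constants on every fixed chain with at least two modes. As $\beta\to0$, the best plant of order $n$ tolerates $2n-1$ times the delay of the best scalar plant. As $\alpha\to0$ with $\beta$ small and fixed, it has no advantage to first order.

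The impossibility proofs apply the Hoeffding decomposition \cite{ES} to bridges of the Markov chain. This reduces the problem to bounding the powers of a contraction by its spectral radius, a question that goes back to Pt\'ak (see \cite{PY}). With $L$ modes the contraction has dimension up to $nL$. The key point is that it behaves as if its dimension were $n$. The matching examples combine predictor feedback with a weakly perturbed Jordan block, scaled as in the work of Pinsky and Wihstutz on nilpotent stochastic systems \cite{PW}.

Section 2 formulates the problem. Section 3 states the results, Section 4 gives three examples, and Section 5 concludes. The proofs are in the Appendices.

Notations: $M'$ is the transpose of $M$, $M^*$ its adjoint and $\rho(M)$ its spectral radius. The operator, trace and Hilbert--Schmidt norms are $\|M\|$, $\|M\|_{\rm tr}$ and $\|M\|_{\rm HS}$. The standard basis vectors are $e_1,e_2,\dots$. The $n\times n$ matrix $U$ has ones on the first superdiagonal and zeros elsewhere, and $J=I+U$. $\E$ denotes expectation.

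\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

As in \cite{HLZ}, consider
\begin{equation}\label{sys}
x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k-d),
\end{equation}
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ and $d\ge1$. The mode $\theta(k)$ is a Markov chain on $\{1,\dots,L\}$ with transition matrix $\Pi=(\lambda_{ij})$. The initial state $x_0$ and the inputs $u(-d),\dots,u(-1)$ are known. A control is \emph{admissible} if $u(k)$ is a function of these data and of $\theta(0),\dots,\theta(k)$. This includes all nonlinear and time-varying feedback of past and present states and modes. In particular, $u(k)$ may use $x(k+1)$, which is determined at time $k$.

\begin{definition}
System \eqref{sys} is mean square stabilizable with delay $d$ if, for every initial mode and all initial data, some admissible control gives $\E[x(k)'x(k)]\to0$. The delay margin $D$ is the supremum of such $d$.
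\end{definition}

The supremum of an empty set is taken to be zero.

\begin{assumption}
$L\ge2$, and $\Pi$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary distribution. The \emph{uniform mixing time} $t$ is the least positive integer such that
\begin{equation}\label{mix}
\tfrac12\pi_j\le(\Pi^t)_{ij}\le2\pi_j\quad\text{for all }i,j.
\end{equation}
The same inequalities then hold for all higher powers of $\Pi$. We call the chain with $L=2$ and all $\lambda_{ij}=1/2$ the \emph{fair coin}. It has $t=1$.

On $L$-tuples of $n\times n$ matrices and of $n$-vectors, respectively, define
\[
\mathcal L(X)_i=\sum_j\lambda_{ij}A_j'X_jA_j,\qquad
\mathcal M(\xi)_j=A_j\sum_i\lambda_{ij}\xi_i ,
\]
and put $r=\rho(\mathcal L)$ and $\mu=\rho(\mathcal M)$. These are the growth factors of the open-loop second moment and mean, and $\mu^2\le r$ \cite{CFM}. They do not involve $d$ or the $B_j$. For $\alpha,\beta>0$ we consider the plants with
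\begin{equation}\label{class}
r\ge e^{\alpha},\qquad \mu^2\le e^{-\beta}r .
\end{equation}

\textbf{Problem 1}: Determine $D^*=D^*(\Pi,n,\alpha,\beta)$, the supremum of $D$ over all $A_1,\dots,A_L\in\mathbb R^{n\times n}$ satisfying \eqref{class}, all $m$, and all $B_1,\dots,B_L\in\mathbb R^{n\times m}$.

\subsection{Preliminaries}

Suppose that \eqref{class} holds. The operator $\mathcal L$ preserves positive semi-definiteness. By the Perron--Frobenius theorem for cones \cite{BP}, there are $X_i\ge0$, not all zero, with $\mathcal L(X)=rX$. Fix them, and write
\[
|z|_i^2=z^*X_iz,\qquad \Phi(k,l)=A_{\theta(k)}\cdots A_{\theta(l+1)},\qquad\Phi(k,k)=I.
\]
Let $\E_i$ denote expectation given $\theta(0)=i$, and $\E_\pi$ expectation for the stationary chain. Then
\begin{equation}\label{iso}
\E_i|\Phi(k,0)z|_{\theta(k)}^2=r^k|z|_i^2 .
\end{equation}
Put $\bar\Phi^K_{ij}=\E_i[\Phi(K,0)\mid\theta(K)=j]$ whenever $(\Pi^K)_{ij}>0$. Let $\eta_K$ be the least number such that
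\begin{equation}\label{eta}
\E_i|\bar\Phi^K_{i,\theta(K)}z|_{\theta(K)}^2\le\eta_Kr^K|z|_i^2\quad\text{for all }i,z .
\end{equation}
Jensen's inequality gives $\eta_K\le1$. Thus $\eta_K$ is the largest fraction of the energy that can be predicted from the two end modes of a block of length $K$.

Let $\mathcal H$ be the Hilbert space obtained from $(\mathbb C^n)^L$, with $\|\phi\|^2=\sum_i\pi_i|\phi_i|_i^2$, by factoring out the vectors of norm zero. Define $T$ on $\mathcal H$ by
$(T\phi)_j=r^{-1/2}\pi_j^{-1}A_j\sum_i\pi_i\lambda_{ij}\phi_i$. By the Markov property,
\begin{equation}\label{T}
(T^k\phi)_j=r^{-k/2}\,\E_\pi[\Phi(k,0)\phi_{\theta(0)}\mid\theta(k)=j].
\end{equation}
By \eqref{iso} and Jensen's inequality, $T$ is well defined on $\mathcal H$ and $\|T\|\le1$. Before passing to the quotient it is similar to $r^{-1/2}\mathcal M$. Hence
\begin{equation}\label{rhoT}
\rho(T)\le e^{-\beta/2}.
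\end{equation}

We use two standard facts \cite{Simon}. The first is $\|MM_1\|_{\rm tr}\le\|M\|_{\rm HS}\|M_1\|_{\rm HS}$. The second is Weyl's inequalities: the product (respectively, sum) of the $k$ largest moduli of eigenvalues of a matrix is at most the product (respectively, sum) of its $k$ largest singular values.

\section{Main Results}

We begin with five lemmas. The first is a test for impossibility that does not involve the input matrices.

\begin{lemma}
Let \eqref{class} hold, let $K,h\ge1$ be integers, and let $\eta_K\le\eta<1$. If
\begin{equation}\label{test}
(1-\eta)\sum_{l=0}^{h-1}\eta^l\,r^{K(l+1)}\ge1,
\end{equation}
then $D\le(h+1)K-2$ for all $m$ and all $B_1,\dots,B_L$.
\end{lemma}
\emph{Proof}. See Appendix A.

\medskip
Each of the following two inequalities implies \eqref{test}:
\begin{equation}\label{easy}
r^K(1-\eta^h)\ge1,\qquad\qquad(1-\eta)\eta^{h-1}r^{Kh}\ge1 .
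\end{equation}
The next two lemmas estimate $\eta_K$ uniformly over all plants satisfying \eqref{class}.

\begin{lemma}
Under Assumption 1 and \eqref{class}:

1) $\eta_{t+k}\le4\|T^k\|^2$ and $1-\eta_{t+k}\ge\frac14(1-\|T^k\|^2)$ for all $k\ge1$.

2) $\|T^k\|_{\rm tr}\le2n$ for all $k\ge2t$.

3) At most $n$ eigenvalues of $T$, counted with multiplicity, have modulus greater than $\gamma=(1-\pi_1/2)^{1/(2t(n+1))}$.
\end{lemma}
\emph{Proof}. See Appendix B.

\begin{lemma}
Let $S$ act on a Hilbert space of dimension at most $N$, with $\|S\|\le1$, $\|S\|_{\rm tr}\le\nu$ and $\rho(S)\le\varrho$, where $0<\varrho<1$. Let $\ell\ge1$.

1) If $\varrho_1>\varrho$, then $\|S^\ell\|\le e^{\nu/\varrho_1}(1-\varrho/\varrho_1)^{-\nu/\varrho}\varrho_1^\ell$.

2) If $\varrho\ge\frac12$, then $1-\|S^\ell\|^2\ge e^{-5\nu}(1-\varrho)^{8\nu}-4^{-\ell}$.

3) If at most $n$ eigenvalues of $S$ have modulus greater than $\gamma\in(0,1)$, then
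\[
1-\|S^N\|^2\ge N^{-1}4^{-N}(1-\gamma)^{2N}(1-\varrho)^{2n-1}.
\]
\end{lemma}
\emph{Proof}. See Appendix C.

\medskip
The last two lemmas supply the matching examples.

\begin{lemma}
Let $a,\sigma>0$, $b\in\mathbb R^n$ and $s_1,\dots,s_L\in[-1,1]$. Put
\begin{equation}\label{plant}
A_j=aJ+\sigma s_jbe_1',\qquad B_j=I,\qquad f_l=a^le_1'J^lb .
\end{equation}
The predictor $u(k)=-(aJ)^dx(k+1)-\sum_{l=1}^{d-1}(aJ)^lu(k-l)$ stabilizes \eqref{sys} exponentially in mean square in each of the following cases:

1) $\sigma\sum_{l=0}^{d-1}|f_l|<1$.

2) The chain is the fair coin, $(s_1,s_2)=(1,-1)$, and $\sigma^2\sum_{l=0}^{d-1}f_l^2<1$.
\end{lemma}
\emph{Proof}. See Appendix D.

\begin{lemma}
Let Assumption 1 hold, and set $s_1=1-\pi_1$ and $s_j=-\pi_1$ for $j\ne1$. There is $\omega=\omega(\Pi,n)>0$ with the following property. If
\[
A_j=I+\varepsilon s_je_ne_1'+\varepsilon^2U+o(\varepsilon^2)\quad\text{as }\varepsilon\to0,
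\]
then $r=1+O(\varepsilon^2)$ and $\ln(r/\mu^2)\ge(\omega+o(1))\varepsilon^2$.
\end{lemma}
\emph{Proof}. See Appendix E.

\medskip
We can now answer Problem 1. Define
\[
\Psi=\frac{n\ln(e+\alpha/\beta)+\ln(e+\beta/\alpha)}{\alpha+\beta}.
\]

\begin{theorem}
Let Assumption 1 hold, $n\ge1$ and $0<\alpha,\beta\le1/t$.

1) $D^*\le600\,\Psi$.

2) If the chain is the fair coin, then $D^*\ge\Psi/124$.
\end{theorem}
\emph{Proof}. See Appendix F.

\begin{theorem}
Fix a chain satisfying Assumption 1, an order $n\ge1$ and $\alpha>0$. Then
\[
D^*=\frac{2n-1}{\alpha}\ln\frac1\beta+O(1)\qquad\text{as }\beta\to0,
\]
where the implied constant depends only on $\Pi$, $n$ and $\alpha$.
\end{theorem}
\emph{Proof}. See Appendix G.

\begin{theorem}
Fix a chain satisfying Assumption 1, an order $n\ge1$ and $\beta>0$. Then
\[
D^*\le\frac{1+o(1)}{\beta}\ln\frac1\alpha\qquad\text{as }\alpha\to0 .
\]
There is $\beta_0=\beta_0(\Pi)>0$ such that equality holds whenever $\beta\le\beta_0$.
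\end{theorem}
\emph{Proof}. See Appendix H.

\begin{remark}
Condition \eqref{class} remains true when $\alpha$ or $\beta$ is decreased. So Theorem 1 bounds the margin of every plant with $r>\max(1,\mu^2)$: take $\alpha=\min(\ln r,1/t)$ and $\beta=\min(\ln(r/\mu^2),1/t)$. Example 2 below shows that the truncation at $1/t$ cannot be omitted. A positive gap $\beta$ is also needed, since a controllable deterministic plant has $\mu^2=r$ and $D=\infty$.
\end{remark}

\begin{remark}
The theorems also limit decay rates, including those of open-loop stable plants. Let $r>0$ and $\mu^2\le e^{-\beta}r$. Dividing $x(k)$ by $(re^{-\alpha})^{k/2}$ and rescaling the input gives a plant satisfying \eqref{class}. Hence, for $d>D^*(\Pi,n,\alpha,\beta)$, there is an initial condition from which no admissible control achieves $\E[x(k)'x(k)]=o(r^ke^{-\alpha k})$.
\end{remark}

\section{Numerical Examples}

\textbf{Example 1.} Lemma 1 can give much smaller numbers than the constant in Theorem 1 suggests. Take the transition matrix used in \cite{HLZ} and a scalar plant:
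\[
\Pi=\begin{bmatrix}0.9&0.1\\0.3&0.7\end{bmatrix},\qquad A_1=\sqrt2,\qquad A_2=-\sqrt2 .
\]
Here $r=2$ and $X_1=X_2=1$. From \eqref{eta},
\[
\eta_2=\max_i\sum_j\frac{(\lambda_{i1}\lambda_{1j}-\lambda_{i2}\lambda_{2j})^2}{(\Pi^2)_{ij}}
=\max\Big\{\frac{0.78^2}{0.84}+\frac{0.02^2}{0.16},\ \frac{0.06^2}{0.48}+\frac{0.46^2}{0.52}\Big\}<\frac34 .
\]
Thus \eqref{test} holds with $K=2$, $h=1$ and $\eta=3/4$. No actuators and no controller stabilize this plant when $d\ge3$.

\medskip
\noindent\textbf{Example 2.} For Markov modes, the margin is not bounded in terms of $n$, $L$, $r$ and $\mu$ alone. Take $0<\delta<1/2$ and
\[
\Pi=\begin{bmatrix}1/2&1/2\\\delta&1-\delta\end{bmatrix},\qquad(A_1,B_1)=(2,1),\qquad(A_2,B_2)=(0,0).
\]
Then $r=2$ and $\mu=1$ for every $\delta$. Apply $u(k)=-2^dx(k+1)$ when $d$ divides $k$, and $u(k)=0$ otherwise. If $k$ is a positive multiple of $d$, then $x(k+d+1)$ is either $0$ or $-2^dx(k+1)$. It can be nonzero only if a transition $2\to1$ occurs between times $k$ and $k+d$, which has conditional probability at most $d\delta$. So $D\ge d$ whenever $d4^d\delta<1$. As $\delta\to0$, the mixing time is of order $\ln(1/\delta)$. Together with Theorem 1, this shows that $D$ is of order $t$.

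\medskip
\noindent\textbf{Example 3.} One might try to prove impossibility by showing that the positivity condition in Theorems 2 and 3 of the preprint \cite{HLZ} fails. As stated there, however, that condition is not necessary for stabilizability. Take $d=2$, weights $Q=R=1$, and
\[
\Pi=\begin{bmatrix}1/2&1/2\\1&0\end{bmatrix},\qquad A_1=B_1=0,\qquad A_2=B_2=4 .
\]
Mode 2 never occurs twice in a row, so the zero control drives the state to zero in finite time. In the notation of \cite{HLZ}, the CAREs give $T_i^0=T_i^1=P_i^0=0$, $P_1=9$, $P_2=1$, $W_1=5$ and $\alpha^1_{1,1}=8$. For the allowed transition $1\to1$, the quantity required to be positive is $9-64/5<0$. Our proofs do not use that condition.

\section{Conclusion}

For an irreducible aperiodic mode chain, a gap between the open-loop mean and mean square growth rates limits the input delay that an unstable MJLS can tolerate. The limit applies to the optimal controller of \cite{HLZ} and to every other causal design, whatever the input matrices. Its worst-case order has been found for exponents up to the reciprocal mixing time. Its leading constants are $2n-1$ as $\beta\to0$, and $1$ as $\alpha\to0$ with $\beta$ small. The absolute constants in Theorem 1 have not been optimized. The case $\mu^2=r$, which includes packet-loss models with a constant state matrix, is not covered.

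\appendix

\section{Proof of Lemma 1}

\emph{Proof}. Let $d\ge(h+1)K-1$. Since $\mathcal L(X)=rX\ne0$, there are $i$ and $x_0$ with $|A_ix_0|_i=1$. Start from $\theta(0)=i$, this $x_0$ and zero initial inputs, and put $z=x(1)=A_ix_0$. For any admissible control and any $N\ge1$,
\begin{equation}\label{voc}
x(NK+1)=\Phi(NK,0)z+\sum_{k=d}^{NK}g_k,\qquad g_k=\Phi(NK,k)B_{\theta(k)}u(k-d).
\end{equation}
The vector $g_k$ does not depend on the modes at times strictly between $k-d$ and $k$.

Call $[(l-1)K,lK]$ the $l$th block, and split its transition matrix into
\[
\Phi_l^0=\bar\Phi^K_{\theta((l-1)K),\theta(lK)},\qquad\Phi_l^1=\Phi(lK,(l-1)K)-\Phi_l^0 .
\]
For a word $w\in\{0,1\}^N$ put $z_w=\Phi_N^{w_N}\cdots\Phi_1^{w_1}z$, so that $\Phi(NK,0)z=\sum_wz_w$. We use the semi-inner product $\langle f,g\rangle=\E[f'X_{\theta(NK)}g]$.

By the Markov property, $\Phi_l^1$ has conditional mean zero given all modes other than those strictly inside block $l$. The other factors of $z_w$ and the weight $X_{\theta(NK)}$ are fixed under this conditioning. Hence $\langle z_w,g\rangle=0$ whenever $w_l=1$ and $g$ does not depend on the modes strictly inside block $l$. In particular, the $z_w$ are pairwise orthogonal.

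Call $w$ \emph{good} if it has no $h$ consecutive zeros. Each interval $[k-d,k]$ in \eqref{voc} contains $h$ consecutive blocks. So a good $z_w$ is orthogonal to every $g_k$, and projection on the good $z_w$ gives
\begin{equation}\label{bessel}
\E|x(NK+1)|_{\theta(NK)}^2\ge r^{KN}\sum_{w\text{ good}}p(w),\qquad p(w)=r^{-KN}\,\E|z_w|_{\theta(NK)}^2 .
\end{equation}

Define $p$ in this way for words of every length. Conditioning on the past and using \eqref{iso} and \eqref{eta}, we obtain
\[
p(\emptyset)=1,\qquad p(w0)+p(w1)=p(w),\qquad p(w0)\le\eta\,p(w).
\]
Thus $p$ is the law of a binary sequence in which each letter is $0$ with conditional probability at most $\eta$. Generate this sequence from independent uniform variables on $[0,1]$, writing $0$ when the variable falls below that conditional probability. Its zeros are then among the zeros of an independent sequence with zero-probability $\eta$. The sum in \eqref{bessel} is therefore at least the probability $q_N$ that the first $N$ independent letters form a good word.

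We have $q_N=1$ for $N<h$. For $N\ge h$, conditioning on the position of the first $1$ gives
$q_N=(1-\eta)\sum_{l=0}^{h-1}\eta^lq_{N-l-1}$.
Since $r>1$, induction and \eqref{test} yield $r^{KN}q_N\ge1$ for all $N$. By \eqref{bessel}, the state does not tend to zero in mean square. \hfill$\square$

\section{Proof of Lemma 2}

\emph{Proof}. Dividing all $A_j$ by $\sqrt r$ changes neither $T$ nor $\eta_K$, so we may compute with $r=1$. Fix $i$ and $z$ with $|z|_i=1$. Put $y(k)=\Phi(k,0)z$, $p_k(j)=(\Pi^k)_{ij}$ and $\psi_j=\bar\Phi^t_{ij}z$. Let
\[
a=\sum_jp_t(j)|\psi_j|_j^2\le1,\qquad P=\sum_jp_{t+k}(j)|\bar\Phi^{t+k}_{ij}z|_j^2 .
\]
The number $\eta_{t+k}$ is the supremum of $P$ over such $i$ and $z$.

(1) Let $\phi_j=p_t(j)\psi_j/\pi_j$. By \eqref{mix}, $\|\phi\|^2\le2a\le2$. By \eqref{T} and the Markov property, $(T^k\phi)_j=p_{t+k}(j)\bar\Phi^{t+k}_{ij}z/\pi_j$. Using \eqref{mix} again,
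$P\le2\|T^k\phi\|^2\le4\|T^k\|^2$.

For the second inequality, \eqref{iso} gives
\[
1-P=\min_\chi\E_i|y(t+k)-\chi_{\theta(t+k)}|^2_{\theta(t+k)},
\]
where $\chi$ ranges over $L$-tuples of vectors. Write
\[
y(t+k)=\Phi(t+k,t)\big(y(t)-\psi_{\theta(t)}\big)+\Phi(t+k,t)\psi_{\theta(t)} .
\]
The first term has expected squared seminorm $1-a$. It is orthogonal to every function of $\theta(t),\dots,\theta(t+k)$, because $y(t)$ has conditional mean $\psi_{\theta(t)}$ given these modes. Since $p_t\ge\pi/2$, it follows that
\[
1-P\ge1-a+\tfrac12\min_\chi\E_\pi|\Phi(k,0)\psi_{\theta(0)}-\chi_{\theta(k)}|^2_{\theta(k)}
=1-a+\tfrac12\big(\|\psi\|^2-\|T^k\psi\|^2\big).
\]
Since $p_t\le2\pi$, we have $\|\psi\|^2\ge a/2$. Hence
$1-P\ge1-a+\frac a4(1-\|T^k\|^2)\ge\frac14(1-\|T^k\|^2)$.

(2) Consider the unit vector of $\mathcal H$ whose $i$th component is $\pi_i^{-1/2}z$ and whose other components vanish. Its image under $T^t$ is $\pi_i^{1/2}\phi$, which has squared norm at most $2\pi_i$. The space $\mathcal H$ has an orthonormal basis of such vectors, with at most $n$ for each $i$. So $\|T^t\|_{\rm HS}^2\le2n$. Now write $T^k=T^t\,T^{k-2t}\,T^t$ and use $\|T\|\le1$.

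(3) For the stationary chain, the probability of $\theta(0)=1$ given $\theta(t)=j$ is at least $\pi_1/2$. If $\xi\in\mathcal H$ has $\xi_1=0$, the Cauchy--Schwarz inequality in \eqref{T} therefore gives $\|T^t\xi\|^2\le(1-\pi_1/2)\|\xi\|^2$. These $\xi$ form a subspace of codimension at most $n$. So, if $\dim\mathcal H>n$, the $(n+1)$st singular value of $T^t$ is at most $(1-\pi_1/2)^{1/2}$, and the preceding ones are at most $1$. Let $\lambda$ be the eigenvalue of $T$ with the $(n+1)$st largest modulus. Weyl's inequality gives $|\lambda|^{t(n+1)}\le(1-\pi_1/2)^{1/2}$, that is, $|\lambda|\le\gamma$. \hfill$\square$

\section{Proof of Lemma 3}

\emph{Proof}. Let $\Delta(\zeta)=\det(I-\zeta S)=\prod_i(1-\zeta\lambda_i)$, where $\lambda_i$ are the eigenvalues of $S$. Weyl's inequality gives $\sum_i|\lambda_i|\le\nu$. We use the classical estimates (cf.\ \cite{Simon})
\begin{equation}\label{det}
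|\Delta(\zeta)|\le e^{\nu|\zeta|},\qquad
\|\operatorname{adj}(I-\zeta S)\|\le e^{\nu|\zeta|},\qquad
|\Delta(\zeta)|\ge(1-\varrho|\zeta|)^{\nu/\varrho}\ \text{ if }\varrho|\zeta|<1 .
\end{equation}
The first is immediate. For the second, the norm of an adjugate is the product of all singular values but the smallest, and the $i$th singular value of $I-\zeta S$ is at most $1$ plus $|\zeta|$ times that of $S$. The third follows from Bernoulli's inequality $1-|\zeta\lambda_i|\ge(1-\varrho|\zeta|)^{|\lambda_i|/\varrho}$.

(1) Apply Cauchy's estimate on $|\zeta|=1/\varrho_1$ to $\sum_\ell S^\ell\zeta^\ell=\operatorname{adj}(I-\zeta S)/\Delta(\zeta)$.

For the other two parts, fix a unit vector $\phi$ and put $C=(I-S^*S)^{1/2}$. Define
\[
g(\zeta)=\sum_{k\ge0}CS^k\phi\,\zeta^k,\qquad p(\zeta)=\Delta(\zeta)g(\zeta)=C\operatorname{adj}(I-\zeta S)\phi .
\]
Then $p$ is a polynomial of degree less than $N$. The coefficients $g_k$ of $g$ satisfy
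\begin{equation}\label{tel}
\sum_{k<\ell}\|g_k\|^2=1-\|S^\ell\phi\|^2,\qquad\sum_{k\ge0}\|g_k\|^2=1 .
\end{equation}

(2) Write $[g]_s=\sum_k\|g_k\|^2s^{2k}$ for the mean of $\|g\|^2$ on $|\zeta|=s$, and likewise for $p$. The Cauchy--Schwarz inequality gives $[p]_1^2\le[p]_{1/2}[p]_2$. By \eqref{det} and $\varrho\ge1/2$,
\[
[p]_1\ge(1-\varrho)^{4\nu},\qquad[p]_{1/2}\le e^{\nu}[g]_{1/2},\qquad[p]_2\le e^{4\nu}.
\]
Together with \eqref{tel}, these give
$e^{-5\nu}(1-\varrho)^{8\nu}\le[g]_{1/2}\le1-\|S^\ell\phi\|^2+4^{-\ell}$.

(3) The moduli of the coefficients of $\Delta$ sum to at most $2^N$, and the coefficients of $p$ involve only $g_0,\dots,g_{N-1}$. So on the unit circle
\[
\|p(\zeta)\|^2\le4^N\Big(\sum_{k<N}\|g_k\|\Big)^2\le N4^N(1-\|S^N\phi\|^2).
\]
The factors of $|\Delta|^{-2}$ with $|\lambda_i|\le\gamma$ have product at most $(1-\gamma)^{-2N}$. At most $n$ factors remain. Bound all but one of them by $(1-\varrho)^{-2}$. The last, if there is one, has mean $(1-|\lambda_i|^2)^{-1}\le(1-\varrho)^{-1}$ on the circle. Therefore
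\[
1=[g]_1\le N4^N(1-\|S^N\phi\|^2)(1-\gamma)^{-2N}(1-\varrho)^{-(2n-1)} .
\]
Since $\phi$ was arbitrary, parts 2 and 3 follow. \hfill$\square$

\section{Proof of Lemma 4}

\emph{Proof}. Put $y(k)=e_1'x(k)$. Iterating \eqref{sys} $d$ times gives
\[
x(k+d+1)=(aJ)^dx(k+1)+\sum_{l=0}^{d-1}(aJ)^l\big[u(k-l)+\sigma b\,s_{\theta(k+d-l)}y(k+d-l)\big].
\]
The predictor cancels all terms that do not contain $\sigma$. Thus, for $k\ge d$,
\begin{equation}\label{ren}
x(k+1)=\sigma\sum_{l=0}^{d-1}(aJ)^lb\,s_{\theta(k-l)}y(k-l),\qquad
y(k+1)=\sigma\sum_{l=0}^{d-1}f_l\,s_{\theta(k-l)}y(k-l).
\end{equation}
In case 1, $|y(k+1)|$ is at most a fixed fraction of the largest of the preceding $d$ values of $|y|$. In case 2, the variables $s_{\theta(k)}y(k)$, $k\ge1$, are martingale differences. Hence
$\E y(k+1)^2=\sigma^2\sum_{l<d}f_l^2\,\E y(k-l)^2$, and the same argument applies to $\E y^2$. In both cases $y$ decays exponentially in mean square, and by \eqref{ren} so does $x$. \hfill$\square$

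\section{Proof of Lemma 5}

\emph{Proof}. The vector $s$ has $\pi$-mean zero. Put
\[
c_0=\sum_j\pi_js_j^2,\qquad\kappa=\sum_{k\ge1}\E_\pi[s_{\theta(0)}s_{\theta(k)}],\qquad v=c_0+2\kappa .
\]
We first check that $v>0$. Let $g=\sum_{k\ge0}\Pi^ks$. Then $\Pi g=g-s$, and expanding the square gives $v=\E_\pi[(g_{\theta(1)}-(\Pi g)_{\theta(0)})^2]$. If $v=0$, then $g_j=g_i-s_i$ whenever $\lambda_{ij}>0$, so $s$ sums to zero on every cycle of the chain. Every simple cycle must then contain mode 1 and have length $1/\pi_1$. Aperiodicity forces $\pi_1=1$, contrary to Assumption 1.

Next we derive a standard second-order perturbation formula. Let $G_j=I+\varepsilon s_jF+\varepsilon^2H_j+o(\varepsilon^2)$ be square matrices of a fixed size, and let $\mathcal M_G$ be $\mathcal M$ with $G_j$ in place of $A_j$. Write $\operatorname{ab}(\cdot)$ for the largest real part of an eigenvalue. We claim that
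\begin{equation}\label{pert}
\rho(\mathcal M_G)=1+\varepsilon^2\operatorname{ab}(\bar H+\kappa F^2)+o(\varepsilon^2),\qquad\bar H=\sum_j\pi_jH_j .
\end{equation}
Indeed, $\mathcal M_G$ is similar to $\phi\mapsto(G_j(P\phi)_j)_j$, where $P_{ji}=\pi_i\lambda_{ij}/\pi_j$ is the reversed chain. Split $\phi$ into a constant part $z$ and a part $\psi$ of $\pi$-mean zero. The restriction $P_0$ of $P$ to the second part has $\rho(P_0)<1$. The four blocks of the operator are
\begin{align*}
M_{11}&=I+\varepsilon^2\bar H+o(\varepsilon^2),&
M_{12}\psi&=\varepsilon F\sum_j\pi_js_j(P_0\psi)_j+O(\varepsilon^2)\psi,\\
M_{21}z&=\varepsilon(s_jFz)_j+O(\varepsilon^2)z,&
M_{22}&=P_0+O(\varepsilon).
\end{align*}
Since $I-P_0$ is invertible, the implicit function theorem gives a solution $Y=(I-P_0)^{-1}M_{21}+O(\varepsilon^2)$ of $M_{21}+M_{22}Y=Y(M_{11}+M_{12}Y)$. The graph of $Y$ is invariant. So the spectrum is the union of the spectra of $M_{22}-YM_{12}=P_0+O(\varepsilon)$ and of
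\[
M_{11}+M_{12}Y=I+\varepsilon^2(\bar H+\kappa F^2)+o(\varepsilon^2).
\]
This proves \eqref{pert}.

Now take $F=e_ne_1'$ and put $V=U+\kappa F^2$. By \eqref{pert}, $\ln\mu=\varepsilon^2\operatorname{ab}(V)+o(\varepsilon^2)$. The adjoint of $\mathcal L$ is $\mathcal M_G$ with
\[
G_j=A_j\otimes A_j=I+\varepsilon s_j(F\otimes I+I\otimes F)+\varepsilon^2(U\otimes I+I\otimes U+s_j^2F\otimes F)+o(\varepsilon^2).
\]
Applying \eqref{pert} again gives $\ln r=\varepsilon^2\operatorname{ab}(\mathcal W)+o(\varepsilon^2)$, where $\mathcal W(Z)=VZ+ZV'+vFZF'$.

If $n=1$, then $\operatorname{ab}(\mathcal W)-2\operatorname{ab}(V)=v$, and we take $\omega=v$. If $n\ge2$, then $F^2=0$, so $V=U$ and $\operatorname{ab}(V)=0$. Define $\omega>0$ and $Z$ by
\[
\omega^{2n-1}=v\binom{2n-2}{n-1},\qquad Z=\int_0^\infty e^{-\omega\tau}e^{U\tau}e_ne_n'e^{U'\tau}\,d\tau .
\]
Then $UZ+ZU'=\omega Z-e_ne_n'$ and $Z_{11}=\binom{2n-2}{n-1}\omega^{1-2n}=1/v$. Hence $\mathcal W(Z)=\omega Z$, and $\operatorname{ab}(\mathcal W)\ge\omega$. \hfill$\square$

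\section{Proof of Theorem 1}

\emph{Proof}. (1) Take any plant satisfying \eqref{class}. We apply Lemma 3 to $S=T^k$ with $k\ge2t$, so that $\nu=2n$ is allowed by Lemma 2.

Suppose first that $\alpha\le\beta$. Take $k=\lceil3/\beta\rceil$, so $2t\le k\le4/\beta$. By \eqref{rhoT}, $\rho(S)\le e^{-3/2}<1/4$. Part 1 of Lemma 3, with $\varrho=1/4$ and $\varrho_1=1/2$, gives $\|S^{\ell}\|\le2^{14n-\ell}$. Put $K=t+16nk$, so $1/\beta\le K\le65n/\beta$. Lemma 2 gives
\[
\eta_K\le4\cdot16^{-n}\le\eta:=e^{-n}.
\]
With $h=\lceil n^{-1}\ln(1+\beta/\alpha)\rceil$ we have $1-\eta^h\ge\beta/(\alpha+\beta)$. Also $r^K\ge1+\alpha/\beta$. So the first inequality in \eqref{easy} holds, and Lemma 1 yields
\[
D\le(h+1)K\le\frac{65}{\beta}\big(2n+\ln(1+\beta/\alpha)\big)\le260\,\Psi .
\]

Suppose next that $\alpha>\beta$. Take $k=\lceil2/\alpha\rceil$, so $2t\le k\le3/\alpha$. Then $\rho(S)\le e^{-\beta/\alpha}\le\varrho:=1-\beta/(2\alpha)$. Put
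\[
y=10n+16n\ln(2\alpha/\beta),\qquad\ell=\lceil y\rceil,\qquad K=t+\ell k .
\]
Note that $10\le y\le38n\ln(e+\alpha/\beta)$. Part 2 of Lemma 3 gives $1-\|S^\ell\|^2\ge e^{-y}-4^{-y}\ge e^{-y}/2$. By Lemma 2, $1-\eta_K\ge e^{-y}/8$. Since $r^K\ge e^{2y}\ge8e^y$, condition \eqref{test} holds with $h=1$. Hence
\[
D\le2K\le(6y+8)/\alpha\le7y/\alpha\le532\,\Psi .
\]

(2) Use \eqref{plant} with $(s_1,s_2)=(1,-1)$ and $a=e^{(\alpha-\beta)/2}$. Let $p\in\{1,n\}$. Since $e_1'J^le_{i+1}=\binom li$, we can choose $b$ so that $f_l=a^l(l+1)^{p-1}$. Define $\sigma$ and $Z$ by
\[
\sigma^{-2}=\sum_{l\ge0}e^{-\alpha(l+1)}f_l^2,\qquad Z=\sum_{l\ge0}e^{-\alpha(l+1)}a^{2l}(J')^le_1e_1'J^l .
\]
Then $\frac12\sum_jA_j'ZA_j=a^2J'ZJ+\sigma^2(b'Zb)e_1e_1'=e^\alpha Z$, so $r\ge e^\alpha$. For the fair coin, $\mu=\rho(\frac12(A_1+A_2))=a$. Thus \eqref{class} holds. By part 2 of Lemma 4, the plant is stabilizable with delay $d$ if
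\begin{equation}\label{suff}
\sum_{l=0}^{d-1}e^{\alpha(l+1)-\beta l}(l+1)^{2p-2}<\sum_{l\ge0}e^{-\beta l}(l+1)^{2p-2}.
\end{equation}
For $p=1$ this is the familiar condition for a scalar plant with independent noise; cf.\ \cite{ZLXF}.

Take $p=n$ and put $q=2n-1$. The left side of \eqref{suff} is at most $d^qe^{\alpha d}$. The right side is at least
\[
\int_0^\infty\tau^{q-1}e^{-\beta\tau}d\tau=\frac{(q-1)!}{\beta^q}\ge\Big(\frac q{2e\beta}\Big)^q .
\]
So it suffices that $(\beta d/q)e^{\alpha d/q}<1/(2e)$. Put $w=\alpha/\beta$ and $\Psi_1=n\ln(e+w)/(\alpha+\beta)$. For $d\le\Psi_1/20$,
\[
\frac{\beta d}{q}e^{\alpha d/q}\le\frac{(e+w)^{1/20}\ln(e+w)}{20(1+w)}\le\frac{e+w}{20(1+w)}\le\frac e{20}<\frac1{2e}.
\]

Take $p=1$. Then \eqref{suff} holds if $e^{\alpha d}(1-e^{-\beta d})<1$, and hence if $\alpha d\le e^{-\beta d}$. Put $\Psi_2=\beta^{-1}\max\{0,\ln(\beta/\alpha)\}$. For $1\le d\le\Psi_2/2$ we have $\alpha d\le\sqrt{\alpha/\beta}\le e^{-\beta d}$.

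Finally, $D^*\ge1$, because $B_j=A_j$ and $u(k)=-x(k+1)$ give $x(k+2)=0$ when $d=1$. Since $\max\{1,\lfloor\tau\rfloor\}\ge\tau/2$, we get $D^*\ge\Psi_1/40$ and $D^*\ge\Psi_2/4$. Therefore $\Psi\le3\Psi_1+\Psi_2\le124D^*$. \hfill$\square$

\section{Proof of Theorem 2}

\emph{Proof}. \emph{Upper bound.} Put $K=t+nL$. Apply part 3 of Lemma 3 to $S=T$, with $N=nL$, $\varrho=e^{-\beta/2}$ and $\gamma$ from Lemma 2. With part 1 of Lemma 2, this shows that for $\beta\le1$ every plant satisfying \eqref{class} has
\[
\eta_K\le1-\delta,\qquad\delta=c\beta^{2n-1},
\]
where $c\in(0,1)$ depends only on $\Pi$ and $n$. For small $\beta$, the second inequality in \eqref{easy} holds with $\eta=1-\delta$ and
\[
h=\Big\lceil\frac{\ln(1/\delta)}{\alpha K+\ln(1-\delta)}\Big\rceil=\frac{2n-1}{\alpha K}\ln\frac1\beta+O(1).
\]
Here we used $\delta\ln(1/\delta)\to0$. Lemma 1 gives the upper bound.

\emph{Lower bound.} For a large integer $d$, use \eqref{plant} with $s$ from Lemma 5 and
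\[
a=e^{\alpha/2}(1+1/d),\qquad b=J^{-d}e_n,\qquad\sigma=\tfrac12a^{1-d}(1-1/a)^n .
\]
Since $|e_1'J^{-i}e_n|=\binom{i+n-2}{n-1}$ for $i\ge1$,
\[
\sigma\sum_{l=0}^{d-1}|f_l|\le\sigma a^d\sum_{i\ge1}\binom{i+n-2}{n-1}a^{-i}=\sigma a^{d-1}(1-1/a)^{-n}=\tfrac12 .
\]
By part 1 of Lemma 4, this plant has $D\ge d$.

It remains to estimate $r$ and $\mu$. Define $\varepsilon>0$ by $\varepsilon^{2n-1}=\sigma/a$. This quantity lies between two positive constant multiples of $e^{-\alpha d/2}$, so $d\varepsilon\to0$ as $d\to\infty$. Let $\Gamma=\operatorname{diag}(1,\varepsilon^2,\dots,\varepsilon^{2n-2})$. Then $\Gamma^{-1}U\Gamma=\varepsilon^2U$, and
\[
a^{-1}\Gamma^{-1}A_j\Gamma=I+\varepsilon^2U+\varepsilon s_j(I+\varepsilon^2U)^{-d}e_ne_1'
=I+\varepsilon s_je_ne_1'+\varepsilon^2U+O(d\varepsilon^3).
\]
The error is $o(\varepsilon^2)$, so Lemma 5 applies. For all large $d$,
\[
r=e^\alpha(1+1/d)^2(1+O(\varepsilon^2))\ge e^\alpha,\qquad
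\ln(r/\mu^2)\ge\tfrac12\omega\varepsilon^2\ge c_1e^{-\alpha d/(2n-1)},
\]
where $c_1>0$ depends only on $\Pi$, $n$ and $\alpha$. For small $\beta$, take $d=\lfloor(2n-1)\alpha^{-1}\ln(c_1/\beta)\rfloor$. The plant then satisfies \eqref{class}, and $D^*\ge d$. \hfill$\square$

\section{Proof of Theorem 3}

\emph{Proof}. \emph{Upper bound.} Fix $0<\beta_2<\beta_1<\beta$. Apply part 1 of Lemma 3 to $S=T$, with $\nu=nL$, $\varrho=e^{-\beta/2}$ and $\varrho_1=e^{-\beta_1/2}$. With Lemma 2, this gives $\eta_K\le Ce^{-\beta_1K}$ for $K>t$, where $C$ is independent of the plant, of $K$ and of $\alpha$. Fix $K>t$ so large that this bound is at most $\eta:=e^{-\beta_2K}$. Since $r^K\ge1+\alpha$, the first inequality in \eqref{easy} holds with $h=\lceil\ln(1+1/\alpha)/(\beta_2K)\rceil$. Hence
\[
D^*\le\beta_2^{-1}\ln(1+1/\alpha)+2K .
\]
Divide by $\ln(1/\alpha)$, let $\alpha\to0$, and then let $\beta_2\to\beta$.

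\emph{Lower bound.} It suffices to take $n=1$, since appending zero blocks changes none of $r$, $\mu$ and $D$. Consider the positive scalars $1+\varepsilon s_j$, with $s$ from Lemma 5 and $0\le\varepsilon<1$. Their gap $\ln(r/\mu^2)$ is continuous in $\varepsilon$, vanishes at $0$, and is positive for small $\varepsilon>0$. So it takes every value in some interval $(0,\beta_0]$. Given $\beta\le\beta_0$, fix $\varepsilon$ for which the gap is $\beta$. Let $A_j$ be the common positive multiple of these scalars for which $r=e^\alpha$.

The nonnegative matrices $(\lambda_{ij}A_j^2)$ and $(\lambda_{ij}A_j)$ are primitive, with Perron roots $r$ and $\mu$. Thus all $X_i$ are positive. The $d$th power of the second matrix has entries $(\Pi^d)_{ij}\bar\Phi^d_{ij}$, and after division by $\mu^d$ these have positive limits. Consequently, for $d\ge d_0$,
\begin{equation}\label{gain}
\sum_j(\Pi^d)_{ij}(\bar\Phi^d_{ij})^2X_j\ge c\mu^{2d}X_i\quad\text{for all }i .
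\end{equation}
The constants $c>0$ and $d_0$ are unaffected by the scaling, so they do not depend on $\alpha$.

Take $m=L$ and $B_j=e_j'\in\mathbb R^{1\times L}$. When $d$ divides $k$, let the $j$th entry of $u(k)$ be $-\bar\Phi^d_{\theta(k),j}\,x(k+1)$. At all other times let $u(k)=0$. For positive multiples $k$ of $d$,
\[
x(k+d+1)=\big(\Phi(k+d,k)-\bar\Phi^d_{\theta(k),\theta(k+d)}\big)x(k+1).
\]
By \eqref{iso} and \eqref{gain},
\[
\E|x(k+d+1)|^2_{\theta(k+d)}\le e^{\alpha d}(1-ce^{-\beta d})\,\E|x(k+1)|^2_{\theta(k)} .
\]
Between these times the state grows by at most a bounded factor. So the control is stabilizing if $\alpha d\le ce^{-\beta d}$. For each fixed $\tau\in(0,1)$ and all small $\alpha$, this holds with $d=\lfloor\tau\beta^{-1}\ln(1/\alpha)\rfloor$. Letting $\tau\to1$ completes the proof. \hfill$\square$

\end{document}
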